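\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{fullmembrane}{Theorem~\ref{thm:membrane}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Rln}{\mathcal{R}^{\mathrm{ln}}}
\newcommand{\Raff}{\mathcal{R}^{\mathrm{aff}}}
\newcommand{\Rpos}{\mathcal{R}^{\mathrm{pos}}}
\newcommand{\Hln}{H^{\mathrm{ln}}}
\newcommand{\Haff}{H^{\mathrm{aff}}}
\newcommand{\Hpos}{H^{\mathrm{pos}}}
\DeclareMathOperator{\tr}{tr}

\title{How Many Attention Heads Does Denoising Need?\\
Exact Risks and Matching Bounds for Gaussian Image Priors}
\author{Claude}
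\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many attention heads does a diffusion transformer layer need to denoise a patch?
We study this question for Gaussian priors in the aggregator--predictor model of Kang, Chen, and Cheng, allowing one softmax attention layer of any width and an arbitrary patch predictor.
Without layer normalization, we derive an exact formula for the smallest excess risk with $H$ heads.
The head count needed for Bayes optimality is then, up to a constant factor, the noncommutative rank of the Wiener filter cut into patches.
A generic Gaussian Markov random field with patch dimension $d$ and more than $d^2$ patches needs exactly $d$ heads, but at least $d^2$ if the attention weights cannot depend on the input.
Input adaptivity thus gives a quadratic saving even though the Bayes denoiser is linear.
We also prove a lower bound that covers layer normalization.
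For the planar membrane prior with $p\times p$ patches, it matches a multipole construction: in the worst case over noise levels and image sizes, excess risk $\epsilon$ per pixel takes $\Theta(\min\{p,\log(1/\epsilon)/\log\log(1/\epsilon)\})$ heads.
At fixed accuracy, the head count stays bounded as the patches grow.
\end{abstract}

\section{Introduction}

Kang, Chen, and Cheng \cite{kang} describe a layer of a diffusion transformer (DiT) \cite{dit} as two stages.
Attention aggregates the context of a patch, and an MLP predicts the clean patch from the aggregate.
Their reference prior is a Gaussian Markov random field (GMRF), whose Bayes denoiser they show to be exponentially local.
They also observe that $H$ heads supply only $H$ value--output (VO) operators, shared by all patch pairs, while the query--key (QK) maps supply scalar weights.

The Bayes denoiser of a GMRF applies a different matrix to each context patch, so it is not clear that a few heads can retain what the predictor needs.
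Known constructions assign one head to each relative position \cite{cordonnier,liconv}.
On a planar grid this costs order $r^2$ heads for a context of radius $r$.
The lower bounds we know of restrict the rank, width, or precision of the heads, or the network that follows them (Appendix~\ref{app:lit}).
Our question is: \emph{when width and predictor are unrestricted, how much denoising accuracy do $H$ heads allow?}
It is most relevant to pixel-space models, whose patch dimension can far exceed their head count \cite{jit}.

\textbf{(1) An exact risk formula.}
Without layer normalization, each head is worth exactly two linear measurements: one channel of every patch, and one weighted sum of whole patches (Thm.~\ref{thm:formula}).
Head counts become ranks of the Wiener filter (Cor.~\ref{cor:rank}).
A separate argument gives a lower bound for the full aggregator of \cite{kang}, normalization included (Thm.~\ref{thm:ln}).

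\textbf{(2) A quadratic gain from input adaptivity.}
For generic GMRFs, input-dependent weights reduce the head count from about $d^2$ to $d$.
A quadratic gap also occurs for stationary priors, and at constant accuracy (Thm.~\ref{thm:gap}).
In the construction, QK carries the image content and VO carries only positions, reversing the roles proposed in \cite{kang}.

\textbf{(3) Matching bounds for a model of natural images.}
For the membrane prior, the worst-case excess risk is $\exp(-\Theta(H\log H))$ until $H$ is of the order of the patch perimeter, where it vanishes (Thm.~\ref{thm:membrane}).
The constants do not depend on patch size.

\section{Background and Problem Setup}

An image $X\sim\mathcal N(0,Q^{-1})$ has $M$ patches in $\R^d$.
It is a GMRF on a graph $G$ if the off-diagonal blocks of $Q$ vanish outside the edges of $G$.
We observe $Y=X+\sigma\varepsilon$, where $\sigma>0$ is fixed and $\varepsilon$ is independent standard Gaussian noise.
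For a target patch $m$, the Bayes denoiser is the Wiener filter
\[
D(y)=\E[X_m\mid Y=y]=\sum_{l=1}^M J_ly_l,
\qquad J_l:=\bigl[(I+\sigma^2Q)^{-1}\bigr]_{ml}\in\R^{d\times d}.
\]

\begin{definition}[Attention aggregator \cite{kang}]
Form tokens $z_l=Ey_l+e_l\in\R^w$ and features $\phi_l=\gamma\odot\mathrm{LN}(z_l)+\beta$.
Here $\mathrm{LN}(z)=\tilde z/(\|\tilde z\|^2/w+\eta)^{1/2}$, where $\tilde z$ is $z$ with its coordinate mean removed and $\eta>0$.
An aggregator with $H\ge1$ heads outputs
\[
\mathcal S(y)=z_m+\sum_{h=1}^H W^O_h\sum_{l=1}^M\pi_{hl}W^V_h\phi_l,
\qquad
\pi_{hl}=\operatorname{softmax}_l\,\langle W^Q_h\phi_m,W^K_h\phi_l\rangle .
\]
The width $w$ and all parameters are arbitrary, and the four projections may have biases.
\end{definition}

At fixed $\sigma$, adaptive layer normalization is absorbed into $\gamma$, $\beta$, and $W^O_h$.
We keep the residual term $z_m$, as in the residual stack of \cite{kang}.
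All lower bounds below remain true without it.

\begin{definition}[Excess risk and head count]
Let
\[
\Rln_H:=\inf_{\mathcal S,g}\ \frac1d\,\E\|D(Y)-g(\mathcal S(Y))\|^2,
\]
where $\mathcal S$ ranges over $H$-head aggregators and $g$ over measurable predictors.
Define the \emph{affine} risk $\Raff_H$ by replacing $\mathrm{LN}$ with the identity.
Define the \emph{positional} risk $\Rpos_H$ by also requiring that $\pi$ not depend on $y$.
Let $\Hln,\Haff,\Hpos$ be the least $H\ge1$ at which the respective risks vanish.
\end{definition}

By orthogonality, these risks measure the denoising loss per coordinate in excess of the Bayes loss.

\section{Each head makes two linear measurements}

Let $\bY\in\R^{(M-1)\times d}$ have rows $Y_l^\top$ for $l\ne m$.
Given channel directions $U\in\R^{d\times H}$ and pooling weights $A\in\R^{(M-1)\times H}$, put
\[
\Phi(U,A):=\frac1d\,\E\bigl\|D(Y)-\E[D(Y)\mid Y_m,\ \bY U,\ A^\top\bY]\bigr\|^2 .
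\]
This is a Gaussian conditional variance and can be computed from a Schur complement.

\begin{theorem}[Exact risk of attention]\label{thm:formula}
For every Gaussian prior and every $H$,
\[
\Rln_H\le\Raff_H=\inf_{U,\ A\ge0}\Phi(U,A),
\qquad
\Rpos_H=\inf_{A\ge0}\Phi(0,A),
\]
where $A\ge0$ is meant entrywise.
In the affine and positional classes, shared parameters of width $2H(d+M)$ approach these values for all target patches at once.
\end{theorem}

The logits of a head inspect every patch along the same direction, and the resulting weights determine one pooled patch.
Conversely, positional values report the attention weights to the predictor, which can recover the logits from them.

To see when the risk vanishes, let $N_i\in\R^{(M-1)\times d}$ collect the $i$th rows of the blocks $J_l$, $l\ne m$.
Thus $N_i$ is the sensitivity map of output coordinate $i$, cut into patches.
Call subspaces $\mathcal U\subseteq\R^d$ and $\mathcal A\subseteq\R^{M-1}$ a \emph{cover} if $\Pi_{\mathcal A}^\perp N_i\Pi_{\mathcal U}^\perp=0$ for all $i$, where $\Pi^\perp$ projects onto the orthogonal complement.
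Define
\[
\nu:=\min_{\text{covers}}(\dim\mathcal U+\dim\mathcal A),
\qquad
\tau:=\dim\operatorname{span}\{J_l:l\ne m\}.
\]
The number $\nu$ is the noncommutative rank of $\operatorname{span}\{N_i\}$ \cite{fortin}.

\begin{corollary}[Head counts are ranks]\label{cor:rank}
We have $\nu/2\le\Haff\le\min\{\nu+1,d\}$ and $\tau\le\Hpos\le\tau+1$.
\end{corollary}

\subsection{A lower bound with layer normalization}

Normalization exposes a further, nonlinear statistic of each patch, namely its token norm.
The attention weights depend on these norms, so Gaussian conditioning no longer applies.
We instead perturb $H+1$ patches along directions that preserve all norms, logits, and pooled values.
Write $s_1(T)\ge s_2(T)\ge\cdots$ for the singular values of $T$.

\begin{theorem}[Rank obstruction]\label{thm:ln}
Let $\cL$ be a set of $H+1$ patches other than $m$, and let $\cV\subseteq\R^d$ be a subspace of dimension $n\ge2H+2$.
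Then
\[
\Rln_H\ \ge\ \frac{\sigma^2}{d\,n\,324^{H+1}}\ \min_{a\in\R^{\cL},\ \|a\|=1}\ s_{2H+2}\Bigl(\sum_{l\in\cL}a_lJ_l\big|_{\cV}\Bigr)^2 .
\]
\end{theorem}

\subsection{Input adaptivity saves a factor of the patch dimension}

\begin{theorem}[$d$ heads versus $d^2$]\label{thm:gap}
Let $G$ be a connected graph on $M$ patches.
\begin{enumerate}
\item[(a)] If $M>d^2$, then for Lebesgue-almost every positive definite $Q$ supported on $G$,
\[
\Hpos\in\{d^2,d^2+1\},\qquad \Haff=d,\qquad (d-2)/3<\Hln\le d .
\]
\item[(b)] If $G$ is a square torus of side at least $2d$, with $d\ge2$, then $\Hpos\ge d(d+1)/2-1$ for almost every translation-invariant $Q$ supported on $G$.
\item[(c)] If $d\ge2$ is a power of two and $M=d^2$, then some GMRF on $G$ with coordinate variances at most $2$ satisfies, at $\sigma=d$,
\[
\Rpos_H\ge\tfrac15\bigl(1-(H+1)/d^2\bigr)\quad\text{for all }H,
\qquad \Raff_d=0 .
\]
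\end{enumerate}
\end{theorem}

For a single target, the saving needs only a linear predictor and width $O(d^2)$.
Give head $h\in[d]$ the logits $\delta y_{l,h}$.
Let its value at $l\ne m$ be the $h$th column of $J_l$, stored in the position embedding, and choose its value at $m$ so that the values sum to zero.
As $\delta\to0$, the head outputs add up to
\[
\frac{\delta}{M}\sum_{l\ne m}J_l(y_l-y_m)+O(\delta^2).
\]
Together with $y_m$, the leading term determines $D(y)$.
The values contain no image content.

\section{The membrane prior needs few heads at any patch size}

Take scalar pixels on the torus $(\Z/N\Z)^2$, divided into $p\times p$ patches, so that $d=p^2$.
The \emph{membrane prior} is the massive Gaussian free field with precision $Q=\kappa I+L$, where $L$ is the nearest-neighbor graph Laplacian and $\kappa>0$.
For small $\kappa$, its power spectrum follows the inverse-square law observed in natural images \cite{field}.

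\begin{theorem}[Head count for the membrane prior, informal]\label{thm:membrane}
In the worst case over $N$, $\kappa$, and $\sigma$, the number of heads needed for excess risk $\epsilon$ is
\[
\Theta\left(\min\left\{p,\ \frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right\}\right).
\]
Positional heads attain the upper bound, and the lower bound holds for all aggregators.
Appendix~\ref{app:membrane} gives the full statement.
\end{theorem}

Away from the target, the Wiener kernel solves a discrete elliptic equation.
Its Taylor data up to order $k$ therefore have only $O(k)$ degrees of freedom, and one head can carry each of them for all distant patches at once.
This is the principle of the fast multipole method \cite{fmm}.
Spending another $O(k)$ heads on the individual patches within distance $\sqrt k$ leaves an error of order $(C/\sqrt k)^k$, which produces the iterated logarithm.
The lower bound shows that content-dependent attention, normalization, and nonlinear prediction together can reduce this head count by at most a constant factor.

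\section{Conclusion and limitations}

For Gaussian priors, the heads an aggregator needs are governed by linear relations among the blocks of the Wiener filter.
Generic priors need order $d$ heads, and only input-dependent attention achieves this.
The membrane prior needs a bounded number at fixed accuracy, however far its context spreads as the noise grows.

The results concern one attention layer with additive position embeddings at one noise level.
The constructions may use wide position embeddings, large weights, and parameters that depend on $\sigma$, and we do not show that training finds them.
With layer normalization we obtain bounds, not an exact formula.
The lower bounds do not cover rotary embeddings.
They also do not extend to deep stacks of unrestricted width, because an earlier MLP could place every patch in its own subspace.

\begin{thebibliography}{99}\small
\bibitem{amsel} N.~Amsel, G.~Yehudai, J.~Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
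\bibitem{borwein} P.~Borwein, T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{brandt} A.~Brandt. Estimates for difference quotients of solutions of Poisson type difference equations. \emph{Math. Comp.} 20, 1966.
\bibitem{cordonnier} J.-B.~Cordonnier, A.~Loukas, M.~Jaggi. On the relationship between self-attention and convolutional layers. ICLR, 2020.
\bibitem{field} D.~J.~Field. Relations between the statistics of natural images and the response properties of cortical cells. \emph{J. Opt. Soc. Am. A} 4, 1987.
\bibitem{fortin} M.~Fortin, C.~Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.} 52, 2004.
\bibitem{gottwald} G.~A.~Gottwald, S.~Liu, Y.~Marzouk, S.~Reich, X.~T.~Tong. Localized diffusion models. arXiv:2505.04417, 2025.
\bibitem{fmm} L.~Greengard, V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.
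\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{kang} G.~Kang, W.~X.~Chen, X.~Cheng. How do DiTs denoise? An aggregator--predictor view of attention and MLPs. arXiv:2610.29854, 2026.
\bibitem{ligmm} H.~Li, H.~Min, R.~Vidal. Transformers learn the optimal DDPM denoiser for multi-token GMMs. arXiv:2604.10074, 2026.
\bibitem{liconv} S.~Li, X.~Chen, D.~He, C.-J.~Hsieh. Can vision transformers perform convolution? arXiv:2111.01353, 2021.
\bibitem{jit} T.~Li, K.~He. Back to basics: Let denoising generative models denoise. arXiv:2511.13720, 2025.
\bibitem{lukoianov} A.~Lukoianov, C.~Yuan, J.~Solomon, V.~Sitzmann. Locality in image diffusion models emerges from data statistics. arXiv:2509.09672, 2025.
\bibitem{fmmformer} T.~M.~Nguyen et al. FMMformer: Efficient and flexible transformer via decomposed near-field and far-field attention. NeurIPS, 2021.
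\bibitem{dit} W.~Peebles, S.~Xie. Scalable diffusion models with transformers. ICCV, 2023.
\bibitem{sanford} C.~Sanford, D.~Hsu, M.~Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
\bibitem{vanloan} C.~F.~Van Loan, N.~Pitsianis. Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}, 1993.
\bibitem{ww} G.~W.~Wasilkowski, H.~Wo\'zniakowski. Can adaption help on the average? \emph{Numer. Math.} 44, 1984.
\bibitem{yu} P.~Yu et al. The effect of attention head count on transformer approximation. arXiv:2510.06662, 2025.
\end{thebibliography}

\appendix

\section{Related Literature}\label{app:lit}

\paragraph{Locality and attention in denoising.}
Exponential locality is known for GMRFs \cite{kang} and for smooth, strongly log-concave Markov priors \cite{gottwald}.
Lukoianov et al.\ \cite{lukoianov} relate the sensitivity of trained denoisers to the Wiener filter.
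These results identify which patches matter, whereas we ask how many heads it takes to collect them.
Li, Min, and Vidal \cite{ligmm} show that attention learns the optimal denoiser for multi-token Gaussian mixtures.

\paragraph{Head counts.}
The closest earlier work concerns convolution.
Cordonnier, Loukas, and Jaggi \cite{cordonnier} use one positional head per offset.
Li et al.\ \cite{liconv} extend this to patch inputs and prove head lower bounds for exact representation by the attention layer itself.
Our bounds concern mean-square approximation and allow any predictor after that layer.
Other lower bounds limit width and precision \cite{sanford}, head rank \cite{amsel}, or the size of the following network \cite{yu}.
Theorems~\ref{thm:formula} and~\ref{thm:ln} impose none of these limits.

\paragraph{Borrowed ideas.}
The lower bound in Theorem~\ref{thm:formula} uses the classical principle that adaptively chosen linear measurements do not help under a Gaussian prior \cite{ww}.
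The number $\tau$ is the Kronecker rank of a block row \cite{vanloan}, and the description of noncommutative rank by covers is from \cite{fortin}.
The upper bound in Theorem~\ref{thm:membrane} is a discrete multipole expansion \cite{fmm}, controlled by a reflection estimate in the style of \cite{brandt}.
Near- and far-field splittings have also been used to accelerate attention \cite{fmmformer}.

\section{Proofs}

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change between occurrences.
The norm of a univariate polynomial is the Euclidean norm of its coefficients.
On $\Z^2$, $\partial_1,\partial_2$ are forward differences, $\partial^\alpha=\partial_1^{\alpha_1}\partial_2^{\alpha_2}$, and $|\alpha|=\alpha_1+\alpha_2$.

\subsection{Background facts}

\paragraph{Gaussian polynomials \cite{janson}.}
Let $\xi$ be a standard Gaussian vector.
For a polynomial vector field $v$ of degree at most $k$, put $\delta(v)=\xi^\top v-\operatorname{div}v$.
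For smooth $f$ with polynomially bounded gradient,
\begin{equation}\label{eq:stein}
\E[f\,\delta(v)]=\E[v^\top\nabla f],
\qquad
\E\,\delta(v)^2\le\E\|v\|^2+\E\|\nabla v\|_F^2\le(k+1)\E\|v\|^2 .
\end{equation}
A polynomial $f$ of degree at most $k$ satisfies $\|f\|_{L^4}\le3^{k/2}\|f\|_{L^2}$ by hypercontractivity.
H\"older's inequality then gives
\begin{equation}\label{eq:hyper}
\E f^2\le9^k(\E|f|)^2 .
\end{equation}

\paragraph{Small values of polynomials \cite{borwein}.}
Let $F\ne0$ be a real polynomial of degree at most $n$.
The Remez inequality gives $\sup_{[0,1]}|F|\le(4/|B|)^n\sup_B|F|$ for $B\subseteq[0,1]$ of positive measure $|B|$.
Bernstein's growth bound gives $\|F\|\le\max_{|z|=1}|F(z)|\le6^n\sup_{[0,1]}|F|$.
Hence, for $n\ge1$ and $0<b\le1$,
\begin{equation}\label{eq:remez}
\bigl|\{x\in[0,1]:|F(x)|<(b/24)^n\|F\|\}\bigr|\le b .
\end{equation}

\begin{lemma}[Difference estimate]\label{lem:diff}
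Let $\lambda>0$, and let $s\ge1$ be an integer.
If $(\lambda+L)u$ is constant on $[-s,s]^2\cap\Z^2$ and $|u|\le B$ there, then $|\partial_iu(0)|\le4B/s$.
\end{lemma}

\begin{proof}
Take $i=1$.
Put $v(x)=u(x_1,x_2)-u(1-x_1,x_2)$ and $b(x)=2Bs^{-2}(x_2^2+x_1(2s-x_1))$.
On the half box $[1,s]\times[-s,s]$ we have $(\lambda+L)v=0$ and $Lb=0$.
Also $b\ge0$ for $0\le x_1\le s$, and $v\le b$ where $x_1=s$ or $|x_2|=s$.

Suppose $v-b$ has a positive maximum over the half box, attained at $x$.
No neighbor of $x$ has a larger value, since if $x_1=1$ then $v(0,x_2)=-v(1,x_2)<0$.
Thus $(\lambda+L)(v-b)(x)>0$, although this quantity equals $-\lambda b(x)\le0$.
So $v\le b$, and $\partial_1u(0)=v(1,0)\le4B/s$.
The same argument applies to $-u$.
\end{proof}

\section{Main proofs}

\subsection{Proof of Theorem~\ref{thm:formula}}

\begin{proof}
\emph{Lower bounds.}
In an affine aggregator, the logit of patch $l$ in head $h$ has the form $u_h(y_m)^\top y_l+b_{hl}(y_m)$.
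The vector $u_h$ does not depend on $l$, because $E$ and $W_h^K$ are shared.
Put $U=(u_1,\dots,u_H)$ and $A_{lh}=\pi_{hl}$ for $l\ne m$.
Then $U$ is a function of $Y_m$, all weights are functions of $(Y_m,\bY U)$, and $\mathcal S(Y)$ is a function of $(Y_m,\bY U,A^\top\bY)$.

Condition on these three quantities in order.
Each is a linear measurement whose coefficients are fixed by the earlier ones.
The conditional law of $Y$ therefore stays Gaussian, and its covariance is the same as if the realized $U,A$ had been chosen in advance.
Every predictor thus has risk at least $\E\,\Phi(U,A)\ge\inf_{U,A\ge0}\Phi(U,A)$.
For a positional aggregator, $A$ is fixed and $\mathcal S(Y)$ is a function of $(Y_m,A^\top\bY)$.

\emph{Upper bounds.}
Fix $U$, $A\ge0$, and $\delta>0$.
Let $\iota_l\in\R^M$ be the $l$th basis vector, and use tokens $(y_l,\iota_l,0)\in\R^{2H(d+M)}$.
Each head takes $(y_l,\iota_l)$ as key and value and writes to its own block of the zero coordinates.
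Its query is $(\delta u_h,b_h)$, where $b_{hl}=\log(A_{lh}+\delta)$ for $l\ne m$ and $b_{hm}=0$.
The query is read linearly from $\iota_m$, so different targets may use different $U,A$.

The aggregate contains $m$, $y_m$, all $\pi_{hl}$, and all $\sum_l\pi_{hl}y_l$.
Since
\[
\pi_{hl}/\pi_{hm}=(A_{lh}+\delta)\exp\bigl(\delta u_h^\top(y_l-y_m)\bigr),
\]
the predictor can compute $\bY U$ exactly.
It can also compute $\sum_{l\ne m}(\pi_{hl}/\pi_{hm})Y_l$, which tends to $\sum_{l\ne m}A_{lh}Y_l$ in $L^2$ as $\delta\to0$.
The conditional mean in $\Phi(U,A)$ is linear in its three arguments, so substituting these quantities gives risk tending to $\Phi(U,A)$.
When $U=0$, the construction is positional.

\emph{Normalization.}
Given an affine aggregator, absorb $\gamma,\beta$ into the projections.
Replace each token $z$ by $(z,-z,t,-t,0)\in\R^{w'}$, which has mean zero, and normalize with constant scale $t\sqrt{2/w'}$.
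As $t\to\infty$, the first block of the feature tends to $z$.
Let the heads read and write only that block.
Then the first block of the new aggregate converges pointwise to the old aggregate.
The risk converges for every bounded continuous predictor, and these are dense in $L^2$ of the law of the old aggregate.
Hence $\Rln_H\le\Raff_H$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rank}}

\begin{proof}
Let $\mathcal U,\mathcal A$ be the column spaces of $U,A$.
The linear functionals of $(\bY U,A^\top\bY)$ have coefficient matrices $BU^\top+AB'$, with $B,B'$ arbitrary.
The Euclidean distance from $N_i$ to this space is $\|\Pi^\perp_{\mathcal A}N_i\Pi^\perp_{\mathcal U}\|_F$.
Gaussian conditional means are best linear predictors, and $\sigma^2I\preceq\operatorname{Cov}Y\preceq(\sigma^2+\|Q^{-1}\|)I$.
Therefore
\begin{equation}\label{eq:sandwich}
\sigma^2\sum_i\|\Pi^\perp_{\mathcal A}N_i\Pi^\perp_{\mathcal U}\|_F^2
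\le d\,\Phi(U,A)\le
(\sigma^2+\|Q^{-1}\|)\sum_i\|\Pi^\perp_{\mathcal A}N_i\Pi^\perp_{\mathcal U}\|_F^2 .
\end{equation}

Orthogonal projections of rank at most $H$ form a compact set.
So $\Raff_H=0$ implies a cover with both dimensions at most $H$, and $\Rpos_H=0$ implies such a cover with $\mathcal U=0$.

Conversely, any $\mathcal A$ lies in the span of $\dim\mathcal A+1$ nonnegative vectors: take $\mathbf 1$, and a basis shifted by a large multiple of $\mathbf 1$.
A cover thus gives zero risk with $\max\{\dim\mathcal U,\dim\mathcal A+1\}$ heads.
Taking $U=I$ gives $\Haff\le d$.
Finally, $(0,\mathcal A)$ is a cover exactly when $\sum_{l\ne m}a_lJ_l=0$ for all $a\perp\mathcal A$.
The least dimension of such an $\mathcal A$ is $\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ln}}

\begin{proof}
Fix an aggregator and a predictor $g$ of finite risk.
Condition on $X$ and on all the noise except the components $\xi_l\in\cV$ of $\varepsilon_l$ for $l\in\cL$.
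All expectations below are over the standard Gaussian vector $\xi=(\xi_l)_{l\in\cL}$.
It suffices to prove the bound for each value of the conditioning.

\emph{Step 1: what the aggregate depends on.}
The normalizer $n_l$ of token $l$ satisfies
\[
n_l^2=y_l^\top Ky_l+2c_l^\top y_l+c_l'\ge\eta
\]
for a symmetric matrix $K$ and constants $c_l,c_l'$.
The feature is $\phi_l=(E'y_l+e_l')/n_l+\beta$ for fixed $E',e_l'$.
Up to a term independent of $l$, the logit is $(u_h^\top y_l+b_{hl})/n_l$.
Here $u_h,b_{hl}$ depend only on $y_m$, which is fixed.
Set
\[
\psi=(n_l^2,\ u_h^\top y_l)_{l\in\cL,\,h\in[H]},
\qquad \alpha_{hl}=\pi_{hl}/n_l,
\qquad \zeta_h=\sum_{l\in\cL}\alpha_{hl}\xi_l .
\]
Every $\alpha_{hl}$, including those with $l\notin\cL$, is a smooth function of $\psi$.
The aggregate is a function of $(\psi,\zeta)$.
Since $|\cL|>H$, we can choose a measurable unit vector $a=a(\psi)\in\R^{\cL}$ with
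\begin{equation}\label{eq:kernel}
\sum_{l\in\cL}\alpha_{hl}a_l=0\qquad\text{for all }h .
\end{equation}

\emph{Step 2: directions that preserve $\psi$.}
Project the $2H+1$ vectors $u_h$ $(h\in[H])$ and $Ky_l+c_l$ $(l\in\cL)$ onto $\cV$.
Choose a largest subfamily that is linearly independent for some $\xi$, and let $V(\xi)$ have these vectors as columns.
Define
\[
\Delta=\det(V^\top V),
\qquad
P=\Delta I_{\cV}-V\operatorname{adj}(V^\top V)V^\top,
\]
with $\Delta=1$ and $P=I_{\cV}$ if the subfamily is empty.
At most $H+1$ columns depend on $\xi$, and they do so affinely.
Thus $\Delta$ and $P$ are polynomials of degree at most $2H+2$.

Almost surely, $\Delta>0$ and $P/\Delta$ is the orthogonal projection of $\cV$ onto the complement of all $2H+1$ vectors.
In particular, $P$ annihilates the $\xi_l$-gradient of every coordinate of $\psi$.
Let $\delta_l=P\xi_l-\operatorname{div}_{\xi_l}P\in\cV$, with the divergence taken row by row.
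By \eqref{eq:stein},
\begin{equation}\label{eq:ibp}
\E[f\,\delta_l]=\E[P\nabla_{\xi_l}f].
\end{equation}

\emph{Step 3: a vector orthogonal to every predictor.}
Apply \eqref{eq:ibp} to $f=\chi(\psi)F(\zeta)$, with $\chi,F$ smooth and compactly supported.
All derivatives through $\psi$ are annihilated by $P$.
As $\chi$ is arbitrary,
\[
\E[F(\zeta)\delta_l\mid\psi]=\sum_h\alpha_{hl}\,\E[P\nabla_{\zeta_h}F\mid\psi].
\]
Multiply by $a_l(\psi)$, sum over $l$, and use \eqref{eq:kernel}.
As $F$ is arbitrary, $\Xi:=\sum_la_l\delta_l$ satisfies
\begin{equation}\label{eq:orth}
\E[\Xi\mid\psi,\zeta]=0 .
\end{equation}

Next apply \eqref{eq:ibp} to $\chi(\psi)$ times each coordinate of $D$.
With $T=T(\psi)=\sum_la_lJ_l|_{\cV}$, this gives
\[
\E[\Xi D^\top\mid\psi]=\sigma\,\E[P\mid\psi]\,T^\top .
\]
Write $T=O|T|$, where $|T|=(T^\top T)^{1/2}$ and $O=O(\psi):\cV\to\R^d$ is a measurably chosen isometry.
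Let $s$ be the minimum of $s_{2H+2}$ in the theorem.
The projection $P/\Delta$ has corank at most $2H+1$, so $\tr(P|T|)\ge\Delta s$ by the Courant--Fischer theorem.
Using \eqref{eq:orth},
\begin{equation}\label{eq:corr}
\E\langle O\Xi,\ D-g(\mathcal S)\rangle=\sigma\,\E\tr(P|T|)\ge\sigma s\,\E\Delta .
\end{equation}

\emph{Step 4: its size.}
Since $\|a\|=1$ and $\|P\|_F^2\le n\Delta^2$, equations \eqref{eq:stein} and \eqref{eq:hyper} give
\[
\E\|\Xi\|^2\le\sum_{l\in\cL}\E\|\delta_l\|^2
\le(H+1)(2H+3)\,n\,\E\Delta^2
\le4^{H+1}\,n\,81^{H+1}(\E\Delta)^2 .
\]
Cauchy--Schwarz in \eqref{eq:corr} now yields $\E\|D-g(\mathcal S)\|^2\ge\sigma^2s^2/(n\,324^{H+1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
Let $q=I/M+tL_G\in\R^{M\times M}$, where $t>0$ and $L_G$ is the Laplacian of $G$.
For orthogonal matrices $O_l$ with $O_m=I$, the blocks $Q_{ll'}=q_{ll'}O_l^\top O_{l'}$ define a GMRF on $G$ with
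\begin{equation}\label{eq:gauge}
J_l=j_lO_l,
\qquad
j_l=[(I+\sigma^2q)^{-1}]_{ml}>0 .
\end{equation}
Positivity holds because $G$ is connected.

\emph{(a)}
Orthogonal matrices span $\R^{d\times d}$, so \eqref{eq:gauge} gives an example with $\tau=d^2$.
The blocks are rational functions of $Q$.
Hence $\tau=d^2$ for almost every $Q$, and Corollary~\ref{cor:rank} gives the claim for $\Hpos$.

When $\tau=d^2$, the matrices $J_l\Pi_{\mathcal U}^\perp$ span a space of dimension $d(d-\dim\mathcal U)$.
For a cover, this dimension is at most $\dim\mathcal A$.
No cover can therefore have both dimensions below $d$, and $\Haff=d$.

For $\Hln$, let $H=\lfloor(d-2)/3\rfloor$, which we may assume is positive.
In \eqref{eq:gauge}, assign the powers $0,1,\dots,H$ of the $d\times d$ cyclic shift to $H+1$ patches.
The shift has distinct eigenvalues, so every nonzero complex combination of these blocks has rank at least $d-H\ge2H+2$.
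The tuples of matrices that fail this rank condition form a Zariski-closed set, because projection along the projective space of coefficients is a closed map.
The condition thus holds for almost every $Q$.
Theorem~\ref{thm:ln} with $\cV=\R^d$ then gives $\Rln_H>0$.

\emph{(b)}
Let $Q=I-tW$, where $W$ has blocks $B_1,B_2$ at offsets $(1,0),(0,1)$ and their transposes at the opposite offsets.
Take $a,b\ge0$ with $1\le a+b<d$.
As $t\to0$, the leading term of the Wiener block at offset $(a,b)$ is a nonzero multiple of $t^{a+b}S_{ab}$, where $S_{ab}$ is the sum of all words with $a$ letters $B_1$ and $b$ letters $B_2$.

For the complex clock and shift matrices, $S_{ab}$ is $B_1^aB_2^b$ times a Gaussian binomial coefficient at a primitive $d$th root of unity.
This coefficient is nonzero because $a+b<d$, and the matrices $B_1^aB_2^b$ are linearly independent.
Independence is the nonvanishing of a polynomial minor, so it also holds for some real $B_1,B_2$.
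For small $t\ne0$ we get $\tau\ge d(d+1)/2-1$.
Rational dependence on $Q$ extends this to almost every translation-invariant $Q$.

\emph{(c)}
In \eqref{eq:gauge}, let the $O_l$ be the $d^2$ tensor products of
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
They satisfy $\tr(O_l^\top O_{l'})=d\,\mathbf 1_{l=l'}$.
As $t\to\infty$ with $\sigma^2=M$, we have $q^{-1}\to\mathbf 1\mathbf 1^\top$ and $j_l\to1/(2M)$.
Fix $t$ so large that the variances are at most $2$ and $j_l^2\ge1/(5M^2)$.
Since $\sum_iN_iN_i^\top=\operatorname{diag}(d\,j_l^2)$, the lower bound in \eqref{eq:sandwich} gives $\Phi(0,A)\ge(M-1-H)/(5M)$ for every $A$.
Corollary~\ref{cor:rank} gives $\Raff_d=0$.
\end{proof}

\subsection{Full statement and proof of Theorem~\ref{thm:membrane}}\label{app:membrane}

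\begin{fullmembrane}[Head count for the membrane prior; full statement]
There are absolute constants $c,C,H_0>0$ such that the following hold for every $p\ge2$, with $N$ ranging over multiples of $p$.
\begin{enumerate}
\item[(a)] For all $N$, $\kappa>0$, and $\sigma>0$, we have $\Rpos_H\le H^{-cH}$ if $H\ge H_0$, and $\Rpos_H=0$ if $H\ge8p-8$.
\item[(b)] If $\sigma=p$, $0<\kappa\le p^{-2}$, and $1\le H\le(p-2)/3$, then $\Rln_H\ge(2H)^{-CH}$ for all sufficiently large $N$.
\end{enumerate}
\end{fullmembrane}

Since $\Rln_H\le\Raff_H\le\Rpos_H$, these bounds give the informal statement for all $\epsilon$ below an absolute constant.
Throughout, $\lambda=\kappa+\sigma^{-2}$, and $j$ is the convolution kernel of $(I+\sigma^2Q)^{-1}=\sigma^{-2}(\lambda+L)^{-1}$.
It is positive and satisfies $(\lambda+L)j=0$ away from the origin.

\begin{proof}[Proof of (a)]
View $j$ as a periodic function on $\Z^2$, and let $|x|$ be the $\ell^\infty$ distance to the origin on the torus.
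Index patches by their offset $l$ from the target.
The entries of $J_l$ are the values of $j$ on the box $x_l+[0,2p-2]^2$, where $x_l=pl-(p-1,p-1)$.
Their arrangement in the matrix does not depend on $l$.

\emph{Step 1: exact recovery.}
For $l\ne0$, the box avoids the origin.
By uniqueness for the Dirichlet problem, $j$ on the box is a fixed linear function of its $8p-8$ boundary values.
Thus $J_l=\sum_bj(x_l+b)T_b$, where $b$ runs over the boundary and the matrices $T_b$ do not depend on $l$.
The positive weights $A_{lb}=j(x_l+b)$ give $\Phi(0,A)=0$.

We may now assume $H_0\le H<8p$.
Put $k=\lfloor H/10\rfloor<p$ and $\rho_0=\lfloor\sqrt k\rfloor$, and take $H_0$ so large that $\rho_0\ge8$.

\emph{Step 2: the size of the kernel.}
Let $\bar j$ be the mean of $j$ on the torus.
We claim that, for $|x|\ge1$,
\begin{equation}\label{eq:ksize}
|j(x)-\bar j|\le\frac{C}{|x|\max\{|x|,\sigma\}} .
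\end{equation}
Let $h_t$ be the heat kernel of the $N$-cycle, so that
\[
j(x)-\bar j=\int_0^\infty\sigma^{-2}e^{-\lambda t}\bigl(h_t(x_1)h_t(x_2)-N^{-2}\bigr)\,dt .
\]
The kernel $h_t$ decreases with distance and has second moment at most $2t$.
For $1\le r\le N/2$ this gives $h_t(r)\le\min\{1/r,6t/r^3\}\le C\sqrt t/r^2$.
Fourier expansion gives $h_t\le1/N+C/\sqrt t$ and $|h_t(x_1)h_t(x_2)-N^{-2}|\le C/t$.
Combining these bounds,
\[
|h_t(x_1)h_t(x_2)-N^{-2}|\le C\min\{|x|^{-2},t^{-1}\}\le C\min\{|x|^{-2},|x|^{-1}t^{-1/2}\}.
\]
Integrating, with $\lambda\ge\sigma^{-2}$, proves \eqref{eq:ksize}.

\emph{Step 3: distant blocks.}
Let patch $l$ be at $\ell^\infty$ patch distance $\rho\ge\rho_0$ from the target.
Form $\hat J_l$ by replacing each entry $j(x_l+v)$ with the Newton polynomial
\[
\sum_{|\alpha|<k}\partial^\alpha j(x_l)\binom{v_1}{\alpha_1}\binom{v_2}{\alpha_2}.
\]
Its coefficients depend linearly on $j$ in $x_l+[0,k]^2$, and hence on the $4k$ boundary values of that square.
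As in Step 1, $4k$ nonnegative pooling vectors determine the sum of $\hat J_lY_l$ over all such patches.

To bound the error, put $r=\rho p/4$ and $s=\lfloor r/k\rfloor\ge r/(2k)$.
Points within distance $ks+k$ of the box $x_l+[0,2p-2]^2$ satisfy $|x|\ge\rho p/2$.
At these points $(\lambda+L)(j-\bar j)$ is constant, and \eqref{eq:ksize} gives
\[
|j-\bar j|\le B:=\frac{C}{\rho p\max\{p,\sigma\}} .
\]
Applying Lemma~\ref{lem:diff} $k$ times bounds every $k$th difference of $j$ on the box by $(8k/r)^kB$.

The Newton remainder has the same $k$th differences as $j$, and its lower differences vanish at $x_l$.
Summing $k$ times along monotone lattice paths bounds it by $\binom{4p}{k}(8k/r)^kB$.
Every entry of $J_l-\hat J_l$ is therefore at most
\[
b_\rho:=(128e/\rho)^kB
\]
in absolute value.

\emph{Step 4: the risk.}
Give each patch at distance below $\rho_0$ its own pooling vector.
In total we use at most $4k+4\rho_0^2\le H$ vectors.
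Let $\bar Y_m$ be the mean pixel of the target patch.
Estimate $D$ by keeping the nearby terms $J_lY_l$ and replacing each distant term by $\hat J_lY_l+(J_l-\hat J_l)\mathbf 1\bar Y_m$.

In one output coordinate, patch $l$ contributes the error $F(Y)=f^\top(Y_l-\bar Y_m\mathbf 1)$, where $\|f\|_\infty\le b_\rho$.
Its noise part has standard deviation at most $2\sigma pb_\rho$.
For its signal part, use
\[
\operatorname{Var}F(X)=\sup_{u\ne0}\frac{F(u)^2}{u^\top Qu}.
\]
The Poincar\'e inequality, on one patch and on two adjacent patches, gives $\|u_l-\bar u_l\mathbf 1\|\le Cp\,(u^\top Lu)^{1/2}$ and $|\bar u_l-\bar u_{l'}|\le C(u^\top Lu)^{1/2}$ for adjacent $l,l'$.
Chaining at most $2\rho$ adjacent pairs,
\[
|F(u)|\le pb_\rho\|u_l-\bar u_l\mathbf 1\|+p^2b_\rho|\bar u_l-\bar u_m|
\le C\rho p^2b_\rho\,(u^\top Qu)^{1/2}.
\]
Hence $\|F(Y)\|_{L^2}\le C(128e/\rho)^k$.
There are at most $8\rho$ patches at distance $\rho$, so Theorem~\ref{thm:formula} gives
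\[
(\Rpos_H)^{1/2}\le C\sum_{\rho\ge\rho_0}\rho\,(128e/\rho)^k\le(C/\sqrt k)^k .
\]
This proves (a) once $H_0$ is large enough.
\end{proof}

\begin{proof}[Proof of (b)]
We apply Theorem~\ref{thm:ln} to the $H+1$ patches directly to the right of the target.
As $N\to\infty$, their blocks converge to those of the kernel on $\Z^2$.
It therefore suffices to bound the singular value for that kernel.
Fourier transformation in the second coordinate gives
\[
j(x_1,x_2)=\frac1{2\pi p^2}\int_{-\pi}^{\pi}\frac{e^{-\omega|x_1|}}{2\sinh\omega}\,e^{\mathrm i\theta x_2}\,d\theta,
\qquad
2\cosh\omega=4+\lambda-2\cos\theta,
\]
where $\omega=\omega(\theta)>0$ and $p^{-2}\le\lambda\le2p^{-2}$.

\emph{Step 1: a moment representation.}
Let $n=3H+2\le p$ and $q=\lfloor p/n\rfloor\ge p/(2n)$.
The target occupies columns $-p,\dots,-1$, and patch $l\in\{0,\dots,H\}$ occupies columns $lp,\dots,lp+p-1$.
For $0\le i<n$, let $f_i\in\R^{p^2}$ be the normalized indicator of columns $iq,\dots,iq+q-1$ of a patch.
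Let $f_i'$ be its left--right mirror image.
Each family is orthonormal.
Take $\cV=\operatorname{span}\{f_i\}$.
Summing the kernel over two strips gives
\begin{equation}\label{eq:moment}
\langle f'_{i'},J_lf_i\rangle=\int_0^\infty e^{-lt}\,z(t)^{i+i'}\,\mu(dt),
\qquad z(t)=e^{-tq/p},
\end{equation}
where $\mu$ is the image under $t=p\,\omega(\theta)$ of the positive measure
\[
\frac1{2\pi p^3q}\,\Bigl|\sum_{r=0}^{p-1}e^{\mathrm ir\theta}\Bigr|^2
\Bigl(\sum_{r=0}^{q-1}e^{-r\omega}\Bigr)^2\frac{e^{-\omega}}{2\sinh\omega}\,d\theta .
\]
For $\theta\in[1/p,2/p]$, both $p\omega$ and $\omega'=\sin\theta/\sinh\omega$ lie in $[c,C]$, and the displayed density is at least $cq$.
Hence $\mu(dt)\ge(c/n)\,dt$ on an interval $\mathcal I\subset[0,C]$ of length at least $c$.

\emph{Step 2: removing the sign changes.}
Fix a unit vector $a\in\R^{H+1}$, and put $T=\sum_la_lJ_l|_{\cV}$ and $F(x)=\sum_la_lx^l$.
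The function $F(e^{-t})$ changes sign at $r\le H$ points $t_1,\dots,t_r$ of $(0,\infty)$.
Choose the sign in
\[
S(x)=\pm\prod_{i=1}^r\bigl(x-z(t_i)\bigr)
\]
so that $F(e^{-t})S(z(t))\ge0$ for all $t>0$.
Then $\|S\|\ge1$, and $\|SR\|\le2^H\|R\|$ for every polynomial $R$.

Let $R\ne0$ have degree at most $2H+1$, so that $\deg SR<n$.
Let $v_R\in\cV$ have the coefficients of $SR$ in the basis $(f_i)$, and let $v'_R$ have the coefficients of $R$ in the basis $(f_i')$.
By \eqref{eq:moment},
\begin{equation}\label{eq:positive}
\langle v'_R,Tv_R\rangle=\int|F(e^{-t})|\,|S(z(t))|\,R(z(t))^2\,\mu(dt).
\end{equation}

\emph{Step 3: bounding the integral.}
The maps $t\mapsto e^{-t}$ and $t\mapsto z(t)$ send $\mathcal I$ into $[0,1]$, with derivatives at least $c/n$ in absolute value.
Apply \eqref{eq:remez} to $F$, $S$, and $R$, with $b$ a sufficiently small multiple of $1/n$.
Each of the three exceptional sets then pulls back to at most a quarter of $\mathcal I$.
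On the rest of $\mathcal I$, the integrand in \eqref{eq:positive} is at least $(c/n)^{4n}\|R\|^2$.
Since $\|v_R'\|=\|R\|$,
\[
\|Tv_R\|\ge(c/n)^{4n+1}\|R\|\ge2^{-H}(c/n)^{4n+1}\|v_R\| .
\]
The vectors $v_R$, together with $0$, form a subspace of dimension $2H+2$.
Thus $s_{2H+2}(T)\ge(2H)^{-CH}$, uniformly in $a$.
Theorem~\ref{thm:ln}, with $\sigma^2=d=p^2$ and $n=3H+2$, gives the claim.
\end{proof}

\end{document}
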